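\documentclass{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newcommand\calH{\mathcal{H}}
\newcommand\VV{\mathfrak{V}}
\newcommand\hVV{\hat{\mathfrak{V}}}
\newcommand\PP{\mathfrak{P}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\TT{\mathbb{T}}
\newcommand\algname[1]{\textsc{#1}}

\begin{document}
\begin{frontmatter}

\title{Learning tropical Horn envelopes\\ of numerical domains from queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two-sided min-plus linear inequalities are the numerical counterpart of Horn implications. Their solution sets are the tropical polyhedra. We prove that a system of $m$ such inequalities in $n$ variables, with integer coefficients bounded by a given number $W$, can be learned exactly from membership and equivalence queries. The time is polynomial in $m$, $n$, $\log W$, and the length of the counterexamples, and the output has as few inequalities as possible. From this we obtain a probably approximately correct form of attribute exploration for arbitrary domains with attribute values in $\{0,\dots,W\}$. It uses random points and yes/no answers of an expert, returns only valid inequalities, and runs in time polynomial in the size of the envelope and in $\log W$. The result carries over to fuzzy attribute implications in finite-valued {\L}ukasiewicz logic.
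\end{abstract}

\end{frontmatter}

\section{Introduction}

A central result of query learning is the theorem of Angluin, Frazier, and Pitt~\cite{AFP} that Horn formulas can be identified in polynomial time with membership and equivalence queries. Formal concept analysis pursues a related goal with \emph{attribute exploration}, in which an expert is asked whether implications hold in a domain~\cite{GW}. Borchmann, Hanika, and Obiedkov~\cite{BHO} joined the two approaches. They showed that polynomially many questions to the expert yield a probably approximately correct (PAC) version of the Horn envelope of any Boolean domain. This line was continued in~\cite{YO}, and Blum et al.~\cite{BKOT} studied envelopes under other types of queries.

Many domains, however, are described by numbers. The usual remedy is ordinal scaling, which replaces an attribute $x$ with values in $\{0,\dots,W\}$ by the Boolean attributes ``$x\ge t$''. This is exponential in the number of digits of the data, and it hides the regularities one would like to find: the single law $x_1\le x_2$ turns into $W$ separate implications. A better language is obtained by reading conjunction as minimum and implication as $\le$, and by allowing additive constants. An implication then becomes an inequality
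\begin{equation}\label{eq:trop}
 \min_j\,(x_j-a_j)\ \le\ \min_j\,(x_j-b_j).
\end{equation}

Two communities study these inequalities. In tropical geometry, they define \emph{tropical polyhedra}~\cite{CGQ,DS}, which serve, for example, as disjunctive invariants of programs~\cite{AGG08}. Deciding whether a system of them has a solution is equivalent to solving mean payoff games~\cite{AGGu}, and their minimal systems were described by Allamigeon and Katz~\cite{AK}. In fuzzy concept analysis, they are the attribute implications of {\L}ukasiewicz logic~\cite{Pol,BV}. There, the classical theory of minimum bases and of attribute exploration has been carried over mainly under the so-called globalization~\cite{BV,Glo}, which applies an implication only when its premise is fully true.

We are not aware of an earlier learning algorithm for systems (\ref{eq:trop}) that is polynomial in the number of digits. Query algorithms with this kind of dependence exist for various classes of unions of axis-parallel boxes~\cite{BK} and, with query points of high precision, for ordinary polytopes~\cite{GK}. The solution set of (\ref{eq:trop}) is in general neither axis-parallel nor convex.

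In this work, we show that both the theorem of~\cite{AFP} and the results of~\cite{BHO} hold for tropical implications, with a dependence on $W$ that is polynomial in $\log W$. First, $m$ implications in $n$ variables, with integer coefficients bounded by a given $W$, are learned exactly with $O(m^2n^2\log(2nW))$ equivalence queries and polynomially many membership queries. The output has minimum cardinality, and no mean payoff game has to be solved. Second, yes/no questions to an expert and random points suffice to approximate the closure operator of an arbitrary domain in $\{0,\dots,W\}^n$, under any distribution of the points, by implications that are all valid.

Two obstacles have no Boolean analogue. An implication can be violated at many numerical levels, so two negative examples must be aligned before they are intersected. Moreover, counterexamples may correct a hypothesis by one unit at a time. We deal with both by attaching to each negative example a \emph{signature}, which records its position relative to the positive examples seen so far. Signatures align the examples. They also tell us whether a counterexample should be blamed on the premise or on the conclusion of an implication, so that both can be learned by multiplicative updates. The ordered list of negative examples is taken from~\cite{AFP}. The updates are a variant of Littlestone's Winnow~\cite{Lit} on implicitly stored thresholds, as in~\cite{MW}; see also~\cite{CM}.

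Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:exact} presents the exact learning algorithm. Section~\ref{sec:pac} applies it to arbitrary numerical domains and to graded attributes.

\section{Preliminaries}\label{sec:prelim}

A \emph{point} is a vector $X\in\ZZ^n$. Coefficient vectors are taken from $\TT^n$, where $\TT=\ZZ\cup\{-\infty\}$; the entry $-\infty$ marks a variable that does not occur. A vector is \emph{void} if all its entries are $-\infty$. Vectors are compared coordinatewise, and $\wedge$ (the \emph{meet}) and $\vee$ denote the coordinatewise minimum and maximum. For $\lambda\in\ZZ$, the \emph{translate} $A+\lambda$ is obtained by adding $\lambda$ to every entry of $A$. The \emph{spread} of a point is the difference between its largest and smallest entries. For $A\in\TT^n$ and a point $X$, we put
\[ d(A,X)=\max_j\,(A_j-X_j). \]
Thus, $A\le X+\lambda$ if and only if $d(A,X)\le\lambda$.

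A \emph{(tropical) implication} is an expression $A\to B$ with \emph{premise} $A\in\TT^n$ and \emph{conclusion} $B\in\TT^n$. A point $X$ is a \emph{model} of it (notation: $X\models A\to B$) if $d(B,X)\le d(A,X)$, which is the inequality (\ref{eq:trop}). A \emph{formula} is a finite set of implications, and its models are their common models. Since models are invariant under translation, constant terms can be expressed with one extra coordinate that is thought of as fixed.

The pairs $(A+\lambda,B+\lambda)$ with $\lambda\in\ZZ$ are the \emph{instances} of $A\to B$. A point $X$ \emph{covers} an instance $(P,Q)$ if $P\le X$. It \emph{breaks} the instance if $P\le X$ and $Q\not\le X$. So $X$ is a model of an implication precisely when it breaks none of its instances. The following fact is immediate from the definitions:
\begin{equation}\label{eq:meet}
 \text{$X\wedge Y$ breaks $(P,Q)$}\iff\text{both $X$, $Y$ cover it and one of them breaks it.}
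\end{equation}
In particular, the models of a formula are closed under meets.

Nothing is lost by working with integer points. For a real vector $X$ and $\theta\in\mathbb R$, we have $d(A,\lfloor X+\theta\rfloor)=\lceil d(A,X)-\theta\rceil$. Hence, if $X$ satisfies an implication, so do all the points $\lfloor X+\theta\rfloor$; if it does not, then neither does one of the $n$ points $\lfloor X-X_j\rfloor$. Formulas with the same integer models therefore define the same real tropical polyhedron.

A \emph{domain} is a nonempty set $\VV\subseteq\{0,\dots,W\}^n$, where $W\ge1$. An implication is \emph{valid} if every member of $\VV$ is a model of it, and a formula is \emph{sound} if all its implications are valid. Let $\hVV$ be the set of all finite meets of translates of members of $\VV$. Its points have spread at most $W$ and satisfy all valid implications. For nonvoid $A$, the least point of $\hVV$ above $A$ is the \emph{closure}
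\[ \hat A=\bigwedge_{V\in\VV}\bigl(V+d(A,V)\bigr), \]
which is the projection of~\cite{CGQ,DS}. The implication $A\to B$ is valid if and only if $B\le\hat A$. A \emph{tropical Horn envelope} of $\VV$ is a formula whose set of models is $\hVV$.

For example, the domain $\{X\in\{0,\dots,W\}^2\mid X_1\le X_2\}$ has an envelope with two implications, $x_1\le x_2$ and $x_2-W\le x_1$. After ordinal scaling, any Boolean envelope needs at least $W$ implications, since no valid one excludes two of the points $(t,t-1)$.

If $\calH$ is sound, then $\hat X$ is a model of $\calH$, so there is a least model $\calH(X)$ of $\calH$ above $X$, and $\calH(X)\le\hat X$. Following~\cite{Bab,BHO}, we call such an $\calH$ an \emph{$\varepsilon$-strong approximation} of $\VV$ with respect to a distribution $D$ if
\[ \Pr_{X\sim D}\bigl[\calH(X)\ne\hat X\bigr]\le\varepsilon. \]
In this case, the models of $\calH$ outside $\hVV$ also have probability at most $\varepsilon$.

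\section{Learning Tropical Formulas with Equivalence and Membership Queries}\label{sec:exact}

Let $\calH_*$ be an unknown formula with $m\ge1$ implications whose finite entries lie in $[-W,W]$. The learner knows $n$ and $W\ge 1$, but not $m$. A \emph{membership query} asks whether a point is a model of $\calH_*$. An \emph{equivalence query} submits a formula $\calH$. Unless $\calH$ and $\calH_*$ have the same models, the answer is a point that is a model of $\calH_*$ only (a \emph{positive counterexample}) or of $\calH$ only (a \emph{negative counterexample}). In this section, models and instances are those of $\calH_*$ unless another formula is named.

\subsection{Guessing a Hidden Vector}

Let $R\subset\TT$ be a finite set containing $-\infty$. A \emph{guesser} tries to locate a hidden vector $T\in R^n$. For each coordinate $j$, it keeps a weight function $w_j$ on $R$, initially constant $1$, with total weight $\|w_j\|$. Its \emph{guess} is the vector $G$ in which $G_j$ is the largest $t\in R$ such that
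\[ \sum_{s\ge t}w_j(s)\ \ge\ \frac{\|w_j\|}{2n}. \]
It accepts two kinds of messages.
\begin{itemize}
\item ``\emph{Too low}'' asserts that $T\not\le G$. The guesser doubles $w_j(t)$ for all $j$ and all $t>G_j$.
\item ``\emph{Below $C$}'', where $C$ is a point, asserts that $T\le C$. It may be sent only if $G\not\le C$. The guesser sets $w_j(t)$ to $0$ for all $j$ and all $t>C_j$.
\end{itemize}
The weight of $-\infty$ never changes, so the guess is defined even after false messages. Put $K=6n^2\lceil\log_2|R|\rceil$.

\begin{theorem}\label{thm:guess}
If all messages received by a guesser are true of one and the same $T\in R^n$, then there are at most $K$ of them.
\end{theorem}
\begin{proof}
Suppose that there are $u$ messages ``too low'' and $c$ messages ``below''. No weight $w_j(T_j)$ is ever set to $0$, and each ``too low'' doubles at least one of them. Hence, $\prod_j\|w_j\|\ge2^u$.

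The values above $G_j$ carry less than a $1/(2n)$ fraction of $\|w_j\|$. Thus, ``too low'' multiplies the product by at most $(1+1/(2n))^n\le e^{1/2}$. For ``below $C$'', there is a $j$ with $G_j>C_j$, and at least a $1/(2n)$ fraction of $\|w_j\|$ is removed. Therefore, $2^u\le|R|^ne^{u/2-c/(2n)}$, that is,
\[ u\Bigl(\ln2-\frac12\Bigr)+\frac{c}{2n}\le n\ln|R|. \]
The coefficients of $u$ and $c$ are both at least $1/(6n)$, so $u+c\le K$.
\end{proof}

Our set $R$ will consist of $-\infty$ and at most $n$ intervals. The weights are piecewise constant, and a message adds at most one piece to each $w_j$. A guesser can therefore be run in time polynomial in $n$, the number of messages, and the length of the numbers involved.

\subsection{Reducing Negative Examples}

Let $C$ be a model. We say that a non-model $Y$ is \emph{$C$-reduced} if $d(P,C)=d(Y,C)$ for every instance $(P,Q)$ broken by $Y$. For such a $Y$, we can read off from $Y$ alone which translates of $C$ cover the unknown instances that it breaks. Translates of a $C$-reduced point are $C$-reduced.

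For any non-model $Y$, let $\algname{Reduce}(Y,C)$ be the point $Y\wedge(C+\lambda)$, where $\lambda$ is the least integer for which this point is not a model.

\begin{theorem}\label{thm:reduce}
The point $Y'=\algname{Reduce}(Y,C)$ is well defined and can be found by binary search with membership queries. It is $C$-reduced, and every instance broken by $Y'$ is broken by $Y$. If $Y$ is $C'$-reduced for a model $C'$, then so is $Y'$, and $d(Y',C')=d(Y,C')$.
\end{theorem}
\begin{proof}
Translates of $C$ break no instance. By (\ref{eq:meet}), the point $Y\wedge(C+\lambda)$ breaks exactly those instances $(P,Q)$ that are broken by $Y$ and satisfy $d(P,C)\le\lambda$. So the property of being a non-model is monotone in $\lambda$. It fails for $\lambda=-d(C,Y)$, where the meet is a translate of $C$, and holds for $\lambda=d(Y,C)$, where the meet is $Y$. Binary search thus finds the least $\lambda$ having it.

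Let $Y'$ break $(P,Q)$. The minimality of $\lambda$ gives $d(P,C)=\lambda$, and $P\le Y'\le C+\lambda$ gives $d(Y',C)=\lambda$. Finally, if $Y$ is $C'$-reduced, then $d(P,C')=d(Y,C')$, and $P\le Y'\le Y$ forces $d(Y',C')$ to have the same value.
\end{proof}

\subsection{The Algorithm}

The algorithm first submits the formula $\{\mathbf0\to\mathbf1\}$, which has no models. Either this is correct, or a model $O$ is returned. We call an instance $(P,Q)$ \emph{canonical} if $d(P,O)=0$. Since $\calH_*$ has a model, an implication with a void premise has a void conclusion and is never broken. Every other implication has exactly one canonical instance. In a canonical instance, $P_j=O_j$ for some $j$, so all entries of $P$ and $Q$ belong to
\begin{equation}\label{eq:range}
 R=\{-\infty\}\cup\{t\in\ZZ\mid |t-O_j|\le2W\text{ for some }j\}.
\end{equation}

The algorithm stores the set $\PP$ of all positive counterexamples, including $O$. The \emph{signature} of a nonvoid vector $A$ is
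\[ \sigma(A)=\bigl(d(A,C)\bigr)_{C\in\PP}. \]
Two vectors have the same signature precisely when they lie below the same translates of members of $\PP$. When $\PP$ grows, signatures acquire a new component.

The algorithm also keeps a list of non-models $A_1,\dots,A_k$. Each $A_i$ has a \emph{premise guesser} with current guess $q_i$ and a \emph{conclusion guesser} with current guess $g_i$, both over $R$. The hypothesis consists of the implications $q_i\to g_i$. The points $A_i$ do not occur in it; they decide which guesser learns from a counterexample. Algorithm~\ref{algo:exact} gives the details.

\begin{algorithm}[t]
\caption{\algname{TropicalHorn}($equivalent(\cdot)$, $member(\cdot)$, $n$, $W$)}\label{algo:exact}
\begin{algorithmic}[1]
\REQUIRE Equivalence and membership oracles for $\calH_*$.
\ENSURE A formula of minimum cardinality with the same models as $\calH_*$.
\IF{$equivalent(\{\mathbf0\to\mathbf1\})$}
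  \RETURN $\{\mathbf0\to\mathbf1\}$
\ENDIF
\STATE $O:=$ the counterexample; $\PP:=\{O\}$; $k:=0$; define $R$ by (\ref{eq:range})
\LOOP
  \STATE $\calH:=\{q_i\to g_i\mid 1\le i\le k\}$
  \IF{some member of $\PP$ is not a model of $\calH$}\label{l:check}
    \STATE let $X$ be such a member
  \ELSIF{$equivalent(\calH)$}
    \RETURN $\calH$
  \ELSE
    \STATE let $X$ be the counterexample
  \ENDIF
  \IF[positive counterexample]{$X\not\models\calH$}
    \STATE $\PP:=\PP\cup\{X\}$; $A_i:=\algname{Reduce}(A_i,X)$ for all $i\le k$\label{l:pos}
    \STATE choose $i$ with $X\not\models q_i\to g_i$; $C:=X+d(g_i,X)-1$\label{l:translate}
    \IF{$A_i\le C$}
      \STATE send ``below $C$'' to conclusion guesser $i$\label{l:gcut}
    \ELSE
      \STATE send ``too low'' to premise guesser $i$\label{l:qlow}
    \ENDIF
  \ELSE[negative counterexample]
    \STATE $Y:=X$; $Y:=\algname{Reduce}(Y,C)$ for each $C\in\PP$ in turn; $Y:=Y-d(Y,O)$\label{l:neg}
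    \STATE find the least $i$ with $\sigma(A_i)=\sigma(Y)$ and \NOT $member(A_i\wedge Y)$\label{l:find}
    \IF{there is no such $i$}
      \STATE $k:=k+1$; $A_k:=Y$; create two new guessers for $A_k$\label{l:append}
    \ELSIF{$q_i\not\le Y$}
      \STATE $A_i:=A_i\wedge Y$; send ``below $Y$'' to premise guesser $i$\label{l:qcut}
    \ELSE
      \STATE send ``too low'' to conclusion guesser $i$\label{l:glow}
    \ENDIF
  \ENDIF
  \STATE replace any conclusion guesser that has received $K+1$ messages by a new one\label{l:restart}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Two observations will be used repeatedly. The point $C$ in line~\ref{l:translate} is a model satisfying
\begin{equation}\label{eq:C}
 q_i\le C\quad\text{and}\quad g_i\not\le C,
\end{equation}
because $d(q_i,X)<d(g_i,X)$. The point $Y$ produced in line~\ref{l:neg} is a non-model with $d(Y,O)=0$ and, by Theorem~\ref{thm:reduce}, is $C$-reduced for all $C\in\PP$. It is a model of $\calH$, being a meet of translates of $X$ and of members of $\PP$, all of which are models of $\calH$ at that moment (see line~\ref{l:check}).

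We first bound the length of the list. Line~\ref{l:pos} is regarded as a single step.

\begin{theorem}\label{thm:list}
The following statements hold throughout the run of Algorithm~\ref{algo:exact}.
\begin{enumerate}
\item[(a)] Each $A_i$ is a non-model with $d(A_i,O)=0$. Every instance $(P,Q)$ broken by $A_i$ satisfies $\sigma(P)=\sigma(A_i)$ and, in particular, is canonical.
\item[(b)] Each $A_i$ can only decrease, and a component of $\sigma(A_i)$, once present, never changes.
\item[(c)] If $i<j$ and $\sigma(A_i)=\sigma(A_j)$, then $A_i$ covers no instance broken by $A_j$.
\end{enumerate}
Consequently, $k$ never exceeds the cardinality of any formula that has the same models as $\calH_*$.
\end{theorem}
\begin{proof}
The list changes only in lines~\ref{l:pos}, \ref{l:append}, and~\ref{l:qcut}.

In line~\ref{l:pos}, statements (a) and (b) are preserved by Theorem~\ref{thm:reduce}. The points decrease and break no new instances, and signatures that are equal afterwards were equal before. Hence, (c) is preserved as well.

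In line~\ref{l:append}, the new point $Y$ satisfies (a). If $\sigma(A_i)=\sigma(Y)$, then $A_i\wedge Y$ is a model, since the search in line~\ref{l:find} failed. By (\ref{eq:meet}), $A_i$ covers no instance broken by $Y$, which gives (c).

In line~\ref{l:qcut}, the new point $A'=A_i\wedge Y$ is a non-model. An instance $(P,Q)$ broken by $A'$ is broken by $A_i$ or by $Y$, and in both cases $\sigma(P)=\sigma(A_i)$. From $P\le A'\le A_i$ we get $\sigma(A')=\sigma(A_i)$, which proves (a) and (b). For the pairs $(i,j)$ with $j>i$, statement (c) persists because $A'\le A_i$. Now let $h<i$ and $\sigma(A_h)=\sigma(A_i)$. The point $A_h$ covers no instance broken by $A_i$, by (c). It covers no instance broken by $Y$, since $i$ was the least index in line~\ref{l:find}. So it covers no instance broken by $A'$.

By (a), each $A_i$ breaks a canonical instance. If $A_i$ and $A_j$ with $i<j$ broke the same one, they would have the same signature and $A_i$ would cover it, contrary to (c). Thus, $k\le|\calH_*|$. This argument does not use the bound $W$, and the oracles depend only on the models of $\calH_*$. It therefore applies to every formula with these models.
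\end{proof}

It remains to show that the guessers receive few messages. A premise guesser is always told the truth, although the instance it is told about can only be identified in hindsight. A conclusion guesser is told the truth about a vector that changes fewer than $m$ times.

\begin{theorem}\label{thm:messages}
For each $i$, premise guesser $i$ receives at most $K$ messages, and the successive conclusion guessers of $A_i$ receive at most $m(K+1)$ messages in total.
\end{theorem}
\begin{proof}
All messages ``below'' are admissible, by (\ref{eq:C}) and the test preceding line~\ref{l:qcut}.

Stop the algorithm at any moment, and let $(P,Q)$ be an instance broken by $A_i$ at that moment. It is canonical, so $P\in R^n$. By Theorem~\ref{thm:list}(a,b), the relations
\[ P\le A_i\quad\text{and}\quad\sigma(P)=\sigma(A_i) \]
also held at all earlier moments since $A_i$ was created, for the values that $A_i$ and $\PP$ had then. We claim that all messages sent so far to premise guesser $i$ are true of $P$. In line~\ref{l:qcut}, the updated $A_i$ lies below $Y$, so $P\le Y$. In line~\ref{l:qlow}, $C$ is a translate of a member of $\PP$ and $A_i\not\le C$. Equality of signatures gives $P\not\le C$, and then $P\not\le q_i$ by (\ref{eq:C}). The first bound now follows from Theorem~\ref{thm:guess}.

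For the second bound, let $\Gamma_i$ be the set of canonical instances $(P,Q)$ with $\sigma(P)=\sigma(A_i)$ at the current moment, and let
\[ T_i=\bigvee_{(P,Q)\in\Gamma_i}Q\ \in\ R^n. \]
The set $\Gamma_i$ is nonempty by Theorem~\ref{thm:list}(a) and can only shrink by Theorem~\ref{thm:list}(b). So it changes at most $m-1$ times. We claim that each message to conclusion guesser $i$ is true of the current $T_i$.

In line~\ref{l:gcut}, we have $A_i\le C$. By equality of signatures, $C$ covers every $(P,Q)\in\Gamma_i$. Since $C$ is a model, $Q\le C$ for all of them, and $T_i\le C$.

In line~\ref{l:glow}, we have $q_i\le Y$, and $Y$ is a model of $\calH$; hence, $g_i\le Y$. The point $Y$ breaks some instance $(P,Q)$, and $\sigma(P)=\sigma(Y)=\sigma(A_i)$, so $(P,Q)\in\Gamma_i$. As $Q\not\le Y$, we obtain $T_i\not\le g_i$.

By Theorem~\ref{thm:guess}, a conclusion guesser can thus receive $K+1$ messages only if $\Gamma_i$ changes between the first and the last of them. Consequently, line~\ref{l:restart} replaces it at most $m-1$ times, and the second bound follows.
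\end{proof}

\begin{theorem}\label{thm:exact}
Let $\calH_*$ consist of $m\ge1$ tropical implications in $n$ variables with finite entries in $[-W,W]$. Given $n$, $W$, and membership and equivalence oracles for $\calH_*$, Algorithm~\ref{algo:exact} returns a formula of minimum cardinality with the same models as $\calH_*$. It asks $O(m^2n^2\log(2nW))$ equivalence queries, each with at most $m$ implications. Its running time and the number of its membership queries are polynomial in $m$, $n$, $\log W$, and the length of the longest counterexample.
\end{theorem}
\begin{proof}
Every completed iteration of the loop appends a point or sends a message. By Theorems~\ref{thm:list} and~\ref{thm:messages}, there are at most
\[ E=m\bigl(1+K+m(K+1)\bigr)=m(m+1)(K+1) \]
such iterations, and hence at most $E+2$ equivalence queries. Since $|R|\le n(4W+1)+1$, this is the stated bound. The algorithm stops only after a positive answer. Its output has minimum cardinality by Theorem~\ref{thm:list}, or trivially if $\calH_*$ has no models.

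Suppose that the entries of all counterexamples have at most $L$ bits. A call $\algname{Reduce}(Y,C)$ raises no entry of $Y$ and lowers its smallest entry by at most the spread of $C$, because $\lambda\ge-d(C,Y)$. There are $O(E^2)$ such calls, so all points that occur have entries of $O(L+\log E+\log W)$ bits. This also bounds the number of queries in a binary search. All other operations are evaluations of $d$, comparisons, meets, and steps of guessers, and they take polynomial time.
\end{proof}

By the standard simulation of equivalence queries~\cite{Ang}, tropical formulas are therefore also PAC learnable in polynomial time from labeled examples and membership queries, under any distribution on points.

\section{Learning Tropical Horn Envelopes of Arbitrary Domains}\label{sec:pac}

We now turn to a domain $\VV\subseteq\{0,\dots,W\}^n$ that need not be closed under meets or translations. The expert answers only \emph{restricted implication queries}: given $A\to B$, the expert says whether it is valid in $\VV$ and provides no counterexample. As in~\cite{BHO}, we use these answers to simulate both oracles for the envelope. We must first check that the envelope is a target to which Theorem~\ref{thm:exact} applies. The normalization in the proof is akin to the saturation of half-spaces in~\cite{AK}.

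\begin{theorem}\label{thm:envelope}
Every domain has a tropical Horn envelope. Among the envelopes of minimum cardinality, there is one with all entries in $[-1,W]$.
\end{theorem}
\begin{proof}
Call an implication \emph{tight} if it has the form $A\to\hat A$ with $\hat A-1\le A$. Tight implications are valid. Since $\hat A$ has spread at most $W$, each of them has a translate with all entries in $[-1,W]$.

Let $A\to B$ be valid with nonvoid $A$, and put $A'=A\vee(\hat A-1)$. The closure of $A'$ is $\hat A$, so $A'\to\hat A$ is tight. We claim that it entails $A\to B$. Suppose that a point violates $A\to B$. Some translate $X$ of it has $A\le X$ and $B\not\le X$, and hence $e=d(\hat A,X)\ge1$. Then $X+e-1$ lies above $A'$ but not above $\hat A$, which proves the claim.

Every point $X\notin\hVV$ violates the valid implication $X\to\hat X$. So the finitely many tight implications with entries in $[-1,W]$ form an envelope. In an envelope of minimum cardinality, no premise is void, and each implication can be replaced by a tight one that entails it.
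\end{proof}

\subsection{Simulating Membership Queries}

Let $A$ be nonvoid with largest entry $M$. Every entry of $\hat A$ lies in $[M-W,M+W]$. The entry $\hat A_j$ is the largest $t$ such that $A\to B$ is valid, where $B$ has $t$ at position $j$ and $-\infty$ elsewhere. Binary search therefore yields $\hat A$ after $O(n\log(2W))$ implication queries. A point $X$ belongs to $\hVV$ if and only if $\hat X=X$, and this answers membership queries.

\subsection{Simulating Equivalence Queries}

To obtain a strong approximation, we have to test whether $\calH(X)=\hat X$ for a sampled point $X$. Computing $\calH(X)$ by forward chaining may take a number of steps proportional to $W$. It is enough, however, to look one unit below $\hat X$. This is a discrete form of the use of tangent hypergraphs in~\cite{AGG13,AK}.

\begin{theorem}\label{thm:local}
Let $\calH$ be sound, let $X$ be a point, and let $Z=\calH\bigl(X\vee(\hat X-1)\bigr)$. Then $\calH(X)=\hat X$ if and only if $Z=\hat X$. If $Z\ne\hat X$, then $Z$ is a model of $\calH$ outside $\hVV$. Given $\hat X$, the point $Z$ can be computed in polynomial time.
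\end{theorem}
\begin{proof}
We have $X\le\calH(X)\le Z\le\hat X$. So $\calH(X)=\hat X$ implies $Z=\hat X$. Also, $Z\in\hVV$ is possible only if $Z=\hat X$.

Suppose that $\calH(X)\ne\hat X$, so that $e=d(\hat X,\calH(X))\ge1$. The point $\calH(X)+e-1$ is a model of $\calH$ that lies above $X$ and above $\hat X-1$, but not above $\hat X$. It lies above $Z$, and hence $Z\ne\hat X$.

To compute $Z$, start from $X\vee(\hat X-1)$. As long as the current point breaks an instance $(P,Q)$ of $\calH$, take its maximum with $Q$. The current point stays below $Z$, and thus between $\hat X-1$ and $\hat X$. So there are at most $n$ steps.
\end{proof}

Algorithm~\ref{algo:approx} first refutes any invalid implication of the hypothesis and then applies this test to random points. The sample sizes are those of~\cite{Ang,BHO}.

\begin{algorithm}[t]
\caption{\algname{FindCounterexample}($\calH$, $\varepsilon$, $\delta$, $i$)}\label{algo:approx}
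\begin{algorithmic}[1]
\REQUIRE A formula $\calH$, a restricted implication oracle for $\VV$, samples from $D$, $0<\varepsilon,\delta\le1$, and the number $i\ge1$ of the current call.
\ENSURE A counterexample to $\calH$ relative to $\hVV$, or \TRUE.
\FORALL{$A\to B\in\calH$ with nonvoid $B$}
  \IF{$A$ is void}
    \RETURN the closure of $\mathbf0$
  \ELSIF{$B\not\le\hat A$}
    \RETURN $\hat A$
  \ENDIF
\ENDFOR
\FOR{$j:=1$ \TO $\lceil(i+\ln(1/\delta))/\varepsilon\rceil$}
  \STATE draw $X$ from $D$; $Z:=\calH\bigl(X\vee(\hat X-1)\bigr)$
  \IF{$Z\ne\hat X$}
    \RETURN $Z$
  \ENDIF
\ENDFOR
\RETURN \TRUE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pac}
Let $\VV\subseteq\{0,\dots,W\}^n$ be a domain whose smallest tropical Horn envelope has $m$ implications, and let $D$ be any distribution on $\{0,\dots,W\}^n$. Given $n$, $W$, $\varepsilon$, $\delta$, a restricted implication oracle for $\VV$, and samples from $D$, one can compute a sound formula with at most $m$ implications that, with probability at least $1-\delta$, is an $\varepsilon$-strong approximation of $\VV$ with respect to $D$. The running time is polynomial in $m$, $n$, $\log W$, $1/\varepsilon$, and $\log(1/\delta)$.
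\end{theorem}
\begin{proof}
Run Algorithm~\ref{algo:exact} on the envelope given by Theorem~\ref{thm:envelope}. Answer membership queries by computing closures, and answer the $i$th equivalence query by Algorithm~\ref{algo:approx}. A point returned by its first loop is a positive counterexample. If that loop returns nothing, then $\calH$ is sound, and a point returned by the second loop is a negative counterexample by Theorem~\ref{thm:local}.

All answers before the final \textbf{true} are thus legitimate, and the bounds of Theorem~\ref{thm:exact} apply. The first counterexample is the closure of $\mathbf0$, so the finite members of $R$ lie in $[-2W,3W]$, and all counterexamples have entries of absolute value $O(W)$. This gives the running time. The accepted formula is sound and has at most $m$ implications.

If the $i$th hypothesis is sound but is not an $\varepsilon$-strong approximation, then, by Theorem~\ref{thm:local}, it is accepted with probability at most
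\[ (1-\varepsilon)^{(i+\ln(1/\delta))/\varepsilon}\le\delta e^{-i}. \]
The sum of these bounds over all $i\ge1$ is less than $\delta$.
\end{proof}

If $\VV$ is an explicitly given data set, closures can be evaluated directly from their definition. The theorem then gives an approximate inequality description of the tropical convex hull of the data, in time polynomial in $|\VV|$ and the parameters above.

\subsection{Graded Attributes}

Consider {\L}ukasiewicz logic with truth degrees $0,1/W,\dots,1$, which we multiply by $W$. For $A,X\in\{0,\dots,W\}^n$, the degree to which $A$ is included in $X$ is
\[ S(A,X)=\min\bigl(W,\ \min_j\,(W-A_j+X_j)\bigr). \]
A \emph{graded implication} $A\Rightarrow B$ holds in $X$ if $S(A,X)\le S(B,X)$~\cite{Pol,BV}. For $W=1$, these are the implications of classical formal concept analysis. Let $X^\circ$ be the least point of $\{0,\dots,W\}^n$ above $X$ in which all graded implications valid in $\VV$ hold. A \emph{graded basis} of $\VV$ is a set of graded implications whose models are the points with $X=X^\circ$. Strong approximations are defined as before, with $X^\circ$ in place of $\hat X$.

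\begin{theorem}\label{thm:graded}
Let $\VV$ have a graded basis with $m$ implications. Given $n$, $W$, $\varepsilon$, $\delta$, yes/no answers on the validity of graded implications, and samples from any distribution $D$ on $\{0,\dots,W\}^n$, one can compute at most $m+n+1$ valid graded implications that, with probability at least $1-\delta$, form an $\varepsilon$-strong approximation of $\VV$. The running time is polynomial in $m$, $n$, $\log W$, $1/\varepsilon$, and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
Add a coordinate $0$ and write $X^*=(W,X)$. Then $S(A,X)=W-d(A^*,X^*)$, so $A\Rightarrow B$ holds in $X$ if and only if $X^*\models A^*\to B^*$. Let $\VV^*$ consist of the points $V^*$ with $V\in\VV$ and the point $(W,\dots,W)$, which satisfies every $A^*\to B^*$. The closure of $X^*$ with respect to $\VV^*$ lies between $X^*$ and $(W,\dots,W)$, so it has the form $Y^*$. All valid graded implications hold in $Y$, and $X\Rightarrow Y$ is valid. Hence, $Y=X^\circ$, and $X^\circ$ can be found by binary search with graded queries.

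The inequalities
\begin{equation}\label{eq:box}
 x_0-W\le x_j\le x_0\qquad(1\le j\le n)
\end{equation}
are valid in $\VV^*$ and are expressed by $n+1$ tropical implications. Their solutions are the translates of the points $X^*$. Together with a graded basis, they give an envelope of $\VV^*$ with $m+n+1$ implications.

For a nonvoid $A\in\TT^{n+1}$ with largest entry $M$, define $A'$ by $A'_0=M$ and $A'_j=\max(A_j,M-W)$. A solution of (\ref{eq:box}) lies above $A$ if and only if it lies above $A'$. So $A$ and $A'$ have the same closure. Moreover, $A'$ is a translate of $U^*$ for some $U\in\{0,\dots,W\}^n$. All closures with respect to $\VV^*$ can therefore be computed with graded queries, and this is the only way in which the proof of Theorem~\ref{thm:pac} uses the oracle.

Apply that theorem to $\VV^*$ and the distribution of $X^*$, obtaining a sound $\calH$. Discard the implications with void premise, which are trivial, and replace each remaining $A\to B$ by the valid graded implication $U\Rightarrow U^\circ$, with $U$ as above. If $Y$ is a model of the resulting set $\calH'$, then $Y^*$ is a model of $\calH$. Thus, $\calH(X^*)\le\calH'(X)^*\le(X^\circ)^*$, and $\calH'(X)=X^\circ$ whenever $\calH(X^*)$ is the closure of $X^*$.
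\end{proof}

\section{Conclusion}

We have shown that the learnability of Horn formulas survives the passage from Boolean to min-plus algebra at a cost polynomial in the number of digits. Integer systems of tropical inequalities can be learned exactly, with a minimum number of inequalities, and bounded numerical domains can be explored approximately by asking an expert yes/no questions.

Several questions remain. Our query bounds are larger than those of~\cite{AFP} in the Boolean case, and we have neither optimized them nor evaluated the algorithms on data. The factor $m$ caused by restarting the conclusion guessers is a natural first target. Models of a learned formula are easy to recognize, but we do not give a polynomial-time method for computing $\calH(X)$ without the expert. Finally, our alignment of examples relies on translations being invertible. It would be interesting to know whether graded implications can be learned in time polynomial in $\log W$ in other fuzzy logics, beginning with G\"odel logic.

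\end{document}
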